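# The Training Cost of Provably Secure Federated Learning with Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble federated learning withstands $m$ malicious clients by training at least $2m+1$ global models from scratch and letting them vote. We ask how much of this training is necessary. We assume that every subsample of $k$ clients has a smooth strongly convex loss with condition number $\kappa$, whose minimizer lies within $\sigma$ of a target linear classifier. We also assume that testing examples have margin $\varepsilon\ge 2\sigma$. For constant $k$, at least $3mk$ clients, and large dimension, we show that the optimal worst-case number of gradient evaluations of a deterministic protocol is, up to logarithmic factors,
$$\sqrt{m\kappa}+m\kappa^{1/3}+m\sqrt{\kappa}\,\sigma/\varepsilon .$$
Training from scratch costs about $m\sqrt\kappa$. It can therefore be improved by a factor of about $\min\{\sqrt m,\kappa^{1/6},\varepsilon/\sigma\}$, and no further. Our method lets each global model reuse the linear span of earlier models, including those controlled by the attacker. Our lower bound holds for every deterministic first-order protocol.

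## 1 Introduction

In federated learning, a server trains a model from updates supplied by clients, some of which may be malicious. Cao, Jia, and Gong (2021) proposed *ensemble federated learning* as a defense. It trains many global models, each on a subsample of $k$ of the $n$ clients, and predicts by majority vote. A malicious client affects only the models whose subsamples contain it. This yields a *certified security level*, a number of malicious clients that provably cannot change the prediction.

However, the guarantee is expensive. One malicious client can ruin a model, so level $m$ needs at least $2m+1$ models, and each is trained from scratch. Sharing work seems unsafe, because isolation is what makes the vote secure. For instance, if each model starts from the previous one, a single contaminated model can erase all earlier progress.

Cao, Jia, and Gong proved their certificate tight for a black-box base algorithm, and asked what the algorithm's internal structure can add. We study this question for a given training budget. We assume that each subsample's loss is smooth and strongly convex with condition number $\kappa$, and is minimized within $\sigma$ of a common target. Testing examples have margin $\varepsilon\ge2\sigma$. Training one model then takes about $\sqrt\kappa$ iterations, and the ensemble takes about $m\sqrt\kappa$. We show that the right quantity is
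$$\Phi=\sqrt{m\kappa}+m\kappa^{1/3}+m\sqrt\kappa\,\frac{\sigma}{\varepsilon}. \tag{1}$$

**Theory:** Our first result is a protocol that reaches level $m$ with $\tilde O(k\Phi)$ gradient evaluations when $n\ge3mk$. Here $\tilde O$ hides logarithms of $\kappa$ and $1/\varepsilon$. Our second result is that, in dimension at least $2\Phi$, every deterministic first-order protocol needs $\Omega(\Phi/\sqrt k)$ evaluations. The bounds match up to logarithms for constant $k$. For example, when $\sigma=0$ and $m\le\kappa^{1/3}$, security against $m$ clients costs as much as training about $\sqrt m$ models.

**Algorithm:** Each model is regularized toward the *span* of earlier models. A contaminated model can add a useless direction to this span, but it cannot remove a useful one. The regularized problem is badly conditioned only in a known low-dimensional subspace. We give a solver whose cost is additive in the dimension of that subspace.

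Under the assumptions above, our contributions are the following:

- **Upper bound:** Global models can share training work without losing provable security.
- **Lower bound:** For constant $k$ and large dimension, no deterministic first-order protocol improves on ours by more than logarithmic factors.
- **Solver:** Acceleration and cutting planes can be combined at the sum of their query costs.

The proofs are in the appendices.

## 2 Background on Ensemble Federated Learning

**Tasks:** Client $i$ has a differentiable loss $f_i:\mathbb R^p\to\mathbb R$. A *subsample* is a set $S$ of $k$ clients, with loss $F_S=\frac1k\sum_{i\in S}f_i$. Write $\mu=1/\kappa$. The losses and a target $w^*$ with $\|w^*\|\le1$ form a *$(k,\kappa,\sigma)$-task* if every subsample $S$ satisfies two conditions:

1. $F_S$ is $\mu$-strongly convex and 1-smooth, i.e., its gradient is 1-Lipschitz.
2. The minimizer $w_S$ of $F_S$ satisfies $\|w_S-w^*\|\le\sigma$.

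The clients' gradients and Hessians need not be close to each other. A testing example of *margin* $\varepsilon$ is a unit vector $x$ with $|\langle x,w^*\rangle|\ge\varepsilon$. Its label is $\operatorname{sign}\langle x,w^*\rangle$. Throughout,
$$m\ge1,\qquad \kappa\ge1,\qquad 0<\varepsilon\le\tfrac12,\qquad 0\le\sigma\le\varepsilon/2 .$$

**Protocols:** An *evaluation* asks one client $i$ for $f_i(w)$ and $\nabla f_i(w)$ at one point $w$. Malicious clients may answer arbitrarily. A *protocol of cost $Q$* knows the parameters above and chooses each evaluation deterministically from the earlier answers. After at most $Q$ evaluations, counting those sent to malicious clients, it outputs an arbitrary classifier.

This model includes local training, where each local gradient step is one evaluation. It also includes momentum, any aggregation rule, and any ensemble. Server computation is free. A randomized protocol whose guarantee holds for every seed is covered by fixing the seed. Guarantees that hold only with high probability are outside our scope.

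**Certified accuracy:** CA@$m$ is the fraction of testing examples that are labeled correctly under every attack by at most $m$ clients. These are the correctly classified examples whose certified security level is at least $m$.

**The baseline:** Take $2m+1$ disjoint subsamples, as in Cao et al. (2022). Call a subsample *clean* if it has no malicious client. Accelerated gradient descent brings a clean subsample's model within $\varepsilon/4$ of $w_S$ in $O(\sqrt\kappa\ln(2\kappa/\varepsilon))$ iterations (Nesterov 2004). Such a model labels every example of margin $\varepsilon$ correctly. So majority vote has CA@$m=1$ at cost $\tilde O(km\sqrt\kappa)$.

## 3 Our Span-Sharing Ensemble

Suppose we know a center $o$ with $\|o-w^*\|\le R$. We train a *block* of $b$ models $w_1,\dots,w_b$ in order, on disjoint subsamples $S_1,\dots,S_b$. Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}\{w_l-o:l<j\}$. Model $j$ minimizes
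$$G_j(w)=F_{S_j}(w)+\frac\lambda2\|\Pi_j(w-o)\|^2 . \tag{2}$$
Directions used by earlier models are free, and new directions are penalized. A larger $\lambda$ makes training faster, but it biases the model.

**Bounding the total bias:** For this paragraph, take $o=0$ and $\sigma=0$, and assume exact minimization. Let $q_j=\Pi_jw_j$, and let $\hat q_j$ be its normalization, or $0$ if $q_j=0$. If $S_j$ is clean, then $\nabla F_{S_j}(w_j)=-\lambda q_j$. Strong convexity gives
$$\mu\|w_j-w^*\|^2\le\lambda\big(\langle q_j,w^*\rangle-\|q_j\|^2\big)\le\frac\lambda4\langle\hat q_j,w^*\rangle^2 .$$
Thus an inaccurate clean model must contribute a direction correlated with $w^*$. The $q_j$ are Gram–Schmidt residuals, so they are orthogonal whatever the malicious clients do. Therefore
$$\sum_{j\text{ clean}}\|w_j-w^*\|^2\le\frac{\lambda}{4\mu}R^2 . \tag{3}$$
The right side does not grow with $b$. We can take $\lambda$ proportional to $\mu b$ and still have only a small fraction of the block be clean but inaccurate. Section 4 then trains each model in $\tilde O(b+\sqrt{\kappa/b})$ iterations.

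**Complete algorithm:** If $\sigma>\varepsilon/24$, we use the baseline. Otherwise we run Algorithm 1 with
$$N=3m,\qquad b=\Big\lfloor\min\Big\{m,\ \kappa^{1/3},\ \Big(\frac{\varepsilon}{24\sigma}\Big)^2\Big\}\Big\rfloor,\qquad \lambda=\frac{\mu b}{600}.$$
The last entry of the minimum is omitted when $\sigma=0$.

> **Algorithm 1: Span-sharing ensemble**
>
> 1. Fix $N$ disjoint subsamples and split them into $\lceil N/b\rceil$ blocks of size at most $b$. Set $o=0$ and $R=1$.
> 2. In each block, start with an empty span. Train the models in order by applying Algorithm 2 to (2), with $\Delta_0=R^2$ and $\xi=\mu R/(24\sqrt b)$.
> 3. If $R\le2\varepsilon$, return the majority vote of the $N$ models.
> 4. Let $o$ be a model that has more than $N/2$ of the models within distance $R/3$. Halve $R$ and go to Step 2.

**Theorem 1.** *Suppose $n\ge3mk$. The protocol above has cost*
$$O\big(k\,\Phi\,\ln^2(2\kappa)\ln(2/\varepsilon)\big).$$
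*It has* CA@$m=1$ *on every $(k,\kappa,\sigma)$-task, in any dimension, for every testing set of margin $\varepsilon$.*

**Tightness:** The block size has three limits, and they produce the three terms of (1). The next theorem shows that no protocol avoids any of them.

**Theorem 2.** *Suppose $n\ge k$ and $p\ge2\Phi$. For every protocol of cost*
$$Q\le\frac{\Phi}{24000\sqrt k},$$
*there are a $(k,\kappa,\sigma)$-task in $\mathbb R^p$ and a testing set of margin $\varepsilon$ on which* CA@$m=0$. *In this task, every individual loss is 1-smooth and $\mu$-strongly convex.*

In the proof, the attacker corrupts the clients that are evaluated often. For the first term of (1), the remaining clients together reveal too little of $w^*$. For the second, there are about $\kappa^{1/3}$ candidate locations for $w^*$. Each answer contradicts at most one location, and a location survives until more than $m$ clients contradict it. For the third, each remaining client reveals only a private deviation from $w^*$.

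## 4 Training One Global Model

We must minimize
$$G(w)=F(w)+\tfrac\lambda2\|\Pi(w-o)\|^2,$$
where $F$ is 1-smooth and $\mu$-strongly convex, $0<\lambda\le1$, and $\Pi$ is an orthogonal projection whose kernel has dimension at most $b$. Running an accelerated method inside a cutting-plane method would cost about $b\lambda^{-1/2}$, which cancels our gain. We need about $b+\lambda^{-1/2}$.

**Descending or cutting:** We keep a best point $z$ and a Gaussian distribution restricted by earlier cuts. We evaluate $G$ a short way from $z$ toward the mean of this distribution. Either a gradient step improves $z$, or the gradient separates the mean from the minimizer with a large margin. Neither event can happen often.

**Complete algorithm:** Let $H=\mu I+\lambda\Pi$. Let $s\ge2$ be the least integer such that
$$\frac s5-1>\frac b2\ln(1+\lambda\kappa)+\frac{8\ln s}{\lambda s}. \tag{4}$$

> **Algorithm 2: Training one model**
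>
> Set $z=o$ and $\Delta=\Delta_0$, and evaluate $G(z)$. While $\Delta>\xi^2/4$, do the following.
>
> 1. Set $\tau^2=\Delta s/(8\ln s)$, $\pi=\mathcal N\big(z,(\lambda+\mu)\tau^2H^{-1}\big)$, and $K=\mathbb R^p$.
> 2. Repeat $3s$ times:
>    - Let $\bar y$ be the mean of $\pi$ conditioned on $K$. Evaluate $G(w)$ and $g=\nabla G(w)$ at $w=z+(\bar y-z)/s$.
>    - If $G(w)-\|g\|^2/4\le G(z)-\Delta/(4s)$, *descend*: set $z=w-g/2$ and evaluate $G(z)$.
>    - Otherwise *cut*: replace $K$ by $K\cap\{y:\langle g,y-\bar y\rangle\le0\}$.
> 3. Halve $\Delta$.
>
> Return $z$.

**Theorem 3.** *Whatever answers it receives, Algorithm 2 requests the value and gradient of $F$ at*
$$O\big((b+\lambda^{-1/2})\ln(2\kappa/\lambda)\ln(2+\Delta_0/\xi^2)\big)$$
*points. If the answers are correct and $G(o)-\min G\le\Delta_0$, its output satisfies $\|\nabla G(z)\|\le\xi$.*

## 5 Comparison with Ensemble Federated Learning

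**Cost:** The table summarizes Theorems 1 and 2 for constant $k$, ignoring logarithms.

| Smallest of $m$, $\kappa^{1/3}$, $(\varepsilon/\sigma)^2$ | Optimal cost | Saving over $m\sqrt\kappa$ |
|---|---|---|
| $m$ | $\sqrt{m\kappa}$ | $\sqrt m$ |
| $\kappa^{1/3}$ | $m\kappa^{1/3}$ | $\kappa^{1/6}$ |
| $(\varepsilon/\sigma)^2$ | $m\sqrt\kappa\,\sigma/\varepsilon$ | $\varepsilon/\sigma$ |

In particular, training from scratch is near-optimal when $\sigma$ is comparable to the margin.

**What is given up:** The certificate of Cao, Jia, and Gong is computed from the votes and needs no assumption on the losses. Ours relies on the task assumptions and on known $\kappa$ and $\sigma$. With all $\binom nk$ models, their level can reach about $(1-2^{-1/k})n$, while Theorem 1 reaches $\lfloor n/(3k)\rfloor$. Our blocks can run in parallel, but the models within a block are trained sequentially. Finally, our constants are large and our server computes exact means of truncated Gaussians. We report no experiments and do not claim a practical speedup.

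## 6 Related Work

The closest work is on certified ensembles. Besides Cao, Jia, and Gong (2021), it includes disjoint partitions of examples (Levine and Feizi 2021), disjoint partitions of clients (Cao et al. 2022), and improved client groupings (Nakada et al. 2026). These methods train their models separately. We know of no earlier cost below $\tilde O(m\sqrt\kappa)$ in our setting.

A second line of work uses robust aggregation (Blanchard et al. 2017; Yin et al. 2018). Alistarh, Allen-Zhu, and Li (2018) and Shi et al. (2025) prove complexity bounds when honest gradients have bounded spread, which our tasks do not require. Allouah et al. (2023) let the spread grow with the gradient. For smooth convex local losses, their guarantee needs $m=O(n/\kappa)$ in general. Our task condition is analogous to the approximate redundancy of Liu, Gupta, and Vaidya (2021), but is imposed on small subsets. Their general algorithm receives entire loss functions and enumerates subsets. Qiao (2018) studies the overhead of malicious users in sample complexity.

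Our proofs build on several known ideas. Spans of earlier solutions are reused, without attackers, in deflated conjugate gradients (Saad et al. 2000) and lifelong learning (Balcan, Blum, and Vempala 2015). The center selection in Algorithm 1 is due to Nemirovski and Yudin (1983). Algorithm 2 combines the center-of-gravity method, linear coupling (Allen-Zhu and Orecchia 2017), and a Gaussian margin argument (Langford and Shawe-Taylor 2002). Bubeck and Lee (2016) also mix cutting planes with acceleration, and Gladin, Alkousa, and Gasnikov (2021) nest the two at the product of their costs.

Our lower bound uses resisting oracles (Nemirovski and Yudin 1983) and local smoothing (Guzmán and Nemirovski 2015). Its first term parallels the finite-sum bound of Woodworth and Srebro (2016).

## 7 Conclusion

For smooth strongly convex tasks with constant subsample size, enough clients, and large dimension, we determined the deterministic cost of provable security up to logarithms. The models of an ensemble can safely share their span, and this yields essentially all of the available saving. The exact dependence on $k$, the cost for randomized protocols against adaptive corruption, and the extension to nonconvex losses remain open.

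## References

- Alistarh, D.; Allen-Zhu, Z.; and Li, J. 2018. Byzantine stochastic gradient descent. *NeurIPS*.
- Allen-Zhu, Z.; and Orecchia, L. 2017. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*.
- Allouah, Y.; Guerraoui, R.; Gupta, N.; Pinot, R.; and Rizk, G. 2023. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. *NeurIPS*.
- Balcan, M.-F.; Blum, A.; and Vempala, S. 2015. Efficient representations for lifelong learning and autoencoding. *COLT*.
- Blanchard, P.; El Mhamdi, E. M.; Guerraoui, R.; and Stainer, J. 2017. Machine learning with adversaries: Byzantine tolerant gradient descent. *NeurIPS*.
- Bubeck, S.; and Lee, Y. T. 2016. Black-box optimization with a politician. *ICML*.
- Cao, X.; Jia, J.; and Gong, N. Z. 2021. Provably secure federated learning against malicious clients. *AAAI*.
- Cao, X.; Zhang, Z.; Jia, J.; and Gong, N. Z. 2022. FLCert: Provably secure federated learning against poisoning attacks. arXiv:2210.00584.
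- Gladin, E.; Alkousa, M.; and Gasnikov, A. 2021. Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. *Automation and Remote Control*.
- Guzmán, C.; and Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*.
- Langford, J.; and Shawe-Taylor, J. 2002. PAC-Bayes & margins. *NeurIPS*.
- Levine, A.; and Feizi, S. 2021. Deep partition aggregation: Provable defense against general poisoning attacks. *ICLR*.
- Liu, S.; Gupta, N.; and Vaidya, N. H. 2021. Approximate Byzantine fault-tolerance in distributed optimization. *PODC*.
- Lovász, L.; and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
- Nakada, M.; Anada, H.; Kaneko, T.; Nakamura, H.; Takamaeda-Yamazaki, S.; and Takase, H. 2026. CARVY-FL: Client anticlustering for robust voting in provably secure federated learning. arXiv:2608.28992.
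- Nemirovski, A.; and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.
- Qiao, M. 2018. Do outliers ruin collaboration? *ICML*.
- Saad, Y.; Yeung, M.; Erhel, J.; and Guyomarc'h, F. 2000. A deflated version of the conjugate gradient algorithm. *SIAM Journal on Scientific Computing*.
- Shi, Q.; Peng, J.; Yuan, K.; Wang, X.; and Ling, Q. 2025. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337.
- Woodworth, B.; and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Yin, D.; Chen, Y.; Ramchandran, K.; and Bartlett, P. 2018. Byzantine-robust distributed learning: Towards optimal statistical rates. *ICML*.

## A Proof of Theorem 1

If $\sigma>\varepsilon/24$, then $\Phi\ge m\sqrt\kappa/24$ and the baseline meets the bound. So assume $\sigma\le\varepsilon/24$, which gives $b\ge1$.

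Call each execution of Step 2 a *stage*. Every stage has $R>\varepsilon$, and hence $\sigma\le R/(24\sqrt b)$. We prove by induction that $\|o-w^*\|\le R$ at the start of each stage. This holds initially. Fix a stage where it holds, and fix any attack by at most $m$ clients.

**One clean model.** Let $S_j$ be clean and write $F_j=F_{S_j}$. Since $G_j\ge F_j$ and $G_j(o)=F_j(o)$,
$$G_j(o)-\min G_j\le F_j(o)-\min F_j\le\tfrac12(R+\sigma)^2\le R^2 .$$
By Theorem 3, the residual $r_j=\nabla G_j(w_j)$ has norm at most $\xi$. Let $\tilde w_j$ minimize $F_j(w)-\langle r_j,w\rangle$, so that $\nabla F_j(\tilde w_j)=r_j$. Strong convexity gives $\|\tilde w_j-w_{S_j}\|\le\xi/\mu$. Thus
$$\|\tilde w_j-w^*\|\le\frac\xi\mu+\sigma\le\frac{R}{12\sqrt b}. \tag{5}$$

Let $q_j=\Pi_j(w_j-o)$, with normalization $\hat q_j$ (zero if $q_j=0$). We have $\nabla F_j(w_j)-\nabla F_j(\tilde w_j)=-\lambda q_j$ and $\langle q_j,w_j-o\rangle=\|q_j\|^2$. Strong convexity now gives
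$$\mu\|w_j-\tilde w_j\|^2\le\lambda\big(\langle q_j,\tilde w_j-o\rangle-\|q_j\|^2\big)\le\frac\lambda4\langle\hat q_j,\tilde w_j-o\rangle^2 . \tag{6}$$

**One block.** The vectors $\hat q_j$ of a block are pairwise orthogonal. Sum over the clean models of the block. The triangle inequality, Bessel's inequality, and (5) give
$$\Big(\sum_j\langle\hat q_j,\tilde w_j-o\rangle^2\Big)^{1/2}\le\|w^*-o\|+\sqrt b\cdot\frac R{12\sqrt b}\le\frac{13R}{12}. \tag{7}$$

Call a model *good* if it is within $R/6$ of $w^*$. By (5), a clean model that is not good has $\|w_j-\tilde w_j\|>R/12$. By (6) and (7), the block contains at most $169\lambda/(4\mu)=169b/2400$ such models.

**All blocks.** There are at most $2N/b=6m/b$ blocks. So at most $169m/400<m/2$ clean models are not good. The subsamples are disjoint, so at most $m$ of them are not clean. Hence more than $3m/2=N/2$ models are good.

Good models are within $R/3$ of each other, so Step 4 finds a center. Any center it finds is within $R/3$ of a good model, and hence within $R/2$ of $w^*$. This completes the induction.

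In the last stage, good models are within $\varepsilon/3$ of $w^*$. They form a majority and label every example of margin $\varepsilon$ correctly. Thus CA@$m=1$.

**Cost.** There are $O(\ln(2/\varepsilon))$ stages, each with $3m$ models. We have $1/\lambda=600\kappa/b$ and $\Delta_0/\xi^2=576\,b\kappa^2$. Also $b\le\sqrt{\kappa/b}$, because $b\le\kappa^{1/3}$. By Theorem 3, each model costs $O(k\sqrt{\kappa/b}\,\ln^2(2\kappa))$ evaluations. Finally,
$$m\sqrt{\kappa/b}=O\big(m\sqrt\kappa\,(m^{-1/2}+\kappa^{-1/6}+\sigma/\varepsilon)\big)=O(\Phi).\qquad\blacksquare$$

## B Proof of Theorem 2

The rescaling $f\mapsto(2\varepsilon)^2f(\cdot/(2\varepsilon))$ preserves smoothness and strong convexity. It multiplies minimizers, and hence $\sigma$ and margins, by $2\varepsilon\le1$. So it suffices to treat $\varepsilon=1/2$, with $\sigma\le1/4$.

We first answer the protocol's evaluations. We then build a task that agrees with the answers of all but $m$ clients.

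**Smoothing.** For a convex $a$-Lipschitz function $\phi$, its Moreau envelope is
$$\mathcal M\phi(w)=\min_y\ \phi(y)+\tfrac14\|y-w\|^2 .$$
It is convex and $\frac12$-smooth. The minimizer $y$ is unique, and $\nabla\mathcal M\phi(w)=(w-y)/2\in\partial\phi(y)$. Thus $\|y-w\|\le2a$. This implies *locality*: if two such functions agree on the closed ball of radius $2a$ around $w$, their envelopes have the same value and gradient at $w$.

**Answering one client.** For a parameter $\gamma\in(0,1]$ chosen below, set
$$a=10\mu/\gamma,\qquad \bar t=\lfloor\gamma^2\kappa/120\rfloor .$$
Let $w_1,w_2,\dots$ be the points at which a given client is evaluated. On receiving $w_j$ with $j\le\bar t$, we choose a convex 1-Lipschitz function $\psi_j$. Our choices will satisfy
$$\psi_j(w_j)\ge\gamma\max\{1,\|w_j\|-1\},\qquad \psi_l(w_j)\le\psi_j(w_j)\quad\text{for }l>j. \tag{8}$$
We answer with the value and gradient at $w_j$ of $\frac\mu2\|\cdot\|^2+\mathcal M\phi_j$, where
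$$\phi_j=a\max_{l\le j}\,(\psi_l-4al).$$
For $j>\bar t$ we answer with zeros and call the client *heavy*. The number of heavy clients is at most
$$\frac Q{\bar t+1}\le\frac{120\,Q}{\gamma^2\kappa}. \tag{9}$$

**Lemma 1.** *Suppose a client is evaluated $t\le\bar t$ times and (8) holds. For every $w^*$ with $\|w^*\|\le1$, there is a 1-smooth, $\mu$-strongly convex function $f$ that agrees with all $t$ answers and satisfies, for some constant $C$,*
$$f(u)\ge C+\tfrac\mu2\|u-w^*\|^2\quad\text{for all }u. \tag{10}$$
*Equality holds whenever $\|u\|\le1$ and $\psi_j(u)\le0$ for all $j\le t$.*

*Proof.* If $t=0$, take $f=\frac\mu2\|\cdot-w^*\|^2$. Otherwise $\bar t\ge1$, so $\kappa\ge120$. Moreover $6a\bar t\le\gamma/2$, which implies $2a\le1$. Define
$$\ell(y)=\mu(2-\langle w^*,y\rangle),\qquad \phi=\max\{\ell,\phi_t\},\qquad f=\tfrac\mu2\|\cdot\|^2+\mathcal M\phi .$$
Since $\mu\le a$, the functions $\ell$ and $\phi$ are convex and $a$-Lipschitz. The function $f$ is $\mu$-strongly convex, and it is 1-smooth because $\mu+\frac12\le1$.

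Fix $j\le t$ and $y$ with $\|y-w_j\|\le2a$. For $l>j$, (8) gives $\psi_l(y)\le\psi_j(y)+4a$. Hence $\psi_l(y)-4al\le\psi_j(y)-4aj$, and so $\phi_t(y)=\phi_j(y)$. Writing $\rho=\max\{1,\|w_j\|-1\}$, we also have
$$\phi_j(y)\ge a(\gamma\rho-6a\bar t\,)\ge\tfrac12a\gamma\rho=5\mu\rho\ge\mu(3+\|w_j\|)\ge\ell(y).$$
So $\phi=\phi_j$ on this ball. By locality, $f$ agrees with the $j$th answer.

Next, $\mathcal M\phi\ge\mathcal M\ell=\ell-\mu^2\|w^*\|^2$. The function $\frac\mu2\|\cdot\|^2+\mathcal M\ell$ equals $\frac\mu2\|\cdot-w^*\|^2$ plus a constant. This proves (10).

Finally, let $\|u\|\le1$ and $\psi_j(u)\le0$ for all $j$. On the ball of radius $2a$ around $u$, we have $\phi_t\le a(2a-4a)<0\le\ell$. So $\phi=\ell$ there, and locality gives equality in (10). $\square$

**Building the task.** In each case below we specify a target $w^*$ and at most $m$ malicious clients, including all heavy ones. Normal clients receive the losses of Lemma 1. The true loss of each malicious client is $\frac\mu2\|\cdot-w^*\|^2$. Our answers are then a valid attack on this task.

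To check condition 2, call $u$ a *witness* for a subsample $S$ if $\|u\|\le1$ and $\psi(u)\le0$ for every function $\psi$ chosen for a normal client of $S$. Averaging (10) over $S$ gives a constant $C_S$ with
$$C_S+\tfrac\mu2\|w_S-w^*\|^2\le F_S(w_S)\le F_S(u)=C_S+\tfrac\mu2\|u-w^*\|^2 .$$
It therefore suffices to give each subsample a witness within $\sigma$ of $w^*$.

Let $e_0,\dots,e_{p-1}$ be the standard basis. The testing set is $\{e_0\}$. After the protocol stops, let $\theta\in\{\pm1\}$ be the opposite of its label for $e_0$. We will always have $\langle e_0,w^*\rangle=\theta/2$. So $e_0$ has margin $1/2$ and is misclassified, which gives CA@$m=0$.

By assumption, $Q$ is at most the largest term of $\Phi$ divided by $8000\sqrt k$. We consider three cases.

**Case 1: the largest term is $\sqrt{m\kappa}$.** Let $\gamma=(m\kappa)^{-1/4}$. Whenever a function $\psi$ is needed, choose a unit vector $v$ orthogonal to $e_0$, to all earlier vectors $v$, and to all points evaluated so far, including the current one. This is possible because $p>2Q$. Set
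$$\psi(y)=\max\{\gamma+\langle v,y\rangle,\ \gamma(\|y\|-1)\}.$$
Both parts of (8) hold with equality.

The malicious clients are the heavy ones. By (9), there are at most $120Q\sqrt{m/\kappa}\le m$ of them. Let
$$w^*=\tfrac\theta2e_0-\gamma\sum v,$$
where the sum is over all chosen vectors. Then $\|w^*\|^2\le\frac14+Q\gamma^2\le1$, and $\psi(w^*)\le0$ for every chosen $\psi$. So $w^*$ is a witness for every subsample.

**Case 2: the largest term is $m\kappa^{1/3}$.** Let $D=\lceil\kappa^{1/3}\rceil$ and $\gamma=1/(4D)$. Note that $p\ge2\Phi\ge D+1$. Write $y^{(h)}=\langle e_h,y\rangle$. When a function is needed at a point $w$, *select* an index $h\in\{1,\dots,D\}$ that maximizes $w^{(h)}$, and set
$$\psi(y)=\max\Big\{y^{(h)},\ \ \frac1{2D}-\frac1D\sum_{l=1}^Dy^{(l)},\ \ \gamma(\|y\|-1)\Big\}.$$
At $y=w$, the first two entries sum to at least $1/(2D)=2\gamma$. This gives the first part of (8). The second part holds because no other index gives a larger value at $w$.

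Some index $J$ is selected at most $Q/D$ times. The malicious clients are the heavy ones and those for which $J$ was selected. Since $D\le2\kappa^{1/3}$, their number is at most
$$\frac QD+\frac{1920\,D^2Q}{\kappa}\le\frac{7681\,Q}{\kappa^{1/3}}\le m .$$
Let $w^*=(\theta e_0+e_J)/2$. Every $\psi$ with $h\ne J$ satisfies $\psi(w^*)\le0$. So $w^*$ is a witness for every subsample.

**Case 3: the largest term is $2m\sqrt\kappa\,\sigma$.** Let $\gamma^2=\sigma/\sqrt{k\kappa}$, and choose the vectors $v$ and functions $\psi$ as in Case 1. The malicious clients are the heavy ones. By (9), there are at most $120Q\sqrt k/(\sigma\sqrt\kappa)\le m$ of them.

Let $w^*=\theta e_0/2$. For a subsample $S$, let $u=w^*-\gamma\sum v$, where the sum is over the vectors chosen for the normal clients of $S$. Then
$$\|u-w^*\|^2\le k\bar t\gamma^2\le k\kappa\gamma^4=\sigma^2,$$
so $\|u\|\le1$. Also $\psi(u)\le0$ for every function chosen for these clients. Thus $u$ is a witness within $\sigma$ of $w^*$.

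In all three cases we obtain a $(k,\kappa,\sigma)$-task with CA@$m=0$. $\blacksquare$

## C Proof of Theorem 3

We use the log-concave form of Grünbaum's inequality (Lovász and Vempala 2007). It states that, under a log-concave probability density on $\mathbb R^p$, every closed halfspace containing the mean has probability at least $1/e$.

The distribution $\pi$ conditioned on a convex set is log-concave. So a cut with $g\ne0$ multiplies $\pi(K)$ by a factor in $[1/e,\,1-1/e]$. A cut with $g=0$ changes nothing. In particular, the algorithm is well defined for arbitrary answers.

**Number of evaluations.** For a large enough constant $C$, any $s\ge C\lambda^{-1/2}\ln(2/\lambda)$ satisfies $8\ln s/(\lambda s)\le s/10$. If also $s\ge C(1+b\ln(2\kappa))$, then (4) holds. Hence $s=O((b+\lambda^{-1/2})\ln(2\kappa/\lambda))$. There are $O(\ln(2+\Delta_0/\xi^2))$ passes through the outer loop, each using at most $6s$ points.

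**Each pass halves the gap.** Let $u$ minimize $G$. Suppose a pass starts at $z_0$ with $G(z_0)-G(u)\le\Delta$. Suppose for contradiction that it ends with $G(z)-G(u)>\Delta/2$.

Since $G$ is 2-smooth, $G(w-g/2)\le G(w)-\|g\|^2/4$. So each descent lowers $G(z)$ by at least $\Delta/(4s)$. It follows that $G(z)-G(u)>\Delta/2$ throughout the pass, and that there are fewer than $2s$ descents. Hence there are more than $s$ cuts.

Consider one cut. We have
$$\tfrac1s(\bar y-u)=(1-\tfrac1s)(w-z)+\tfrac1s(w-u).$$
Convexity and the failure of the descent test give
$$\frac1s\langle g,\bar y-u\rangle\ge G(w)-G(z)+\frac{G(z)-G(u)}s>\frac{\|g\|^2}4+\frac\Delta{4s}\ge\frac{\|g\|}2\sqrt{\frac\Delta s}.$$
So $g\ne0$. Moreover, $u$ lies in the retained halfspace, at distance at least $\sqrt{\Delta s}/2$ from its boundary.

Let $K$ be the set after the first $s$ cuts. Then $\pi(K)\le(1-1/e)^s$. Now let $\nu=\mathcal N(u,\tau^2I)$. By the Gaussian tail bound, each cut removes $\nu$-probability at most
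$$\tfrac12\exp\big(-\Delta s/(8\tau^2)\big)=\frac1{2s}.$$
Hence $\nu(K)\ge1/2$. The data-processing inequality, applied to the event $K$, gives
$$\mathrm{KL}(\nu\|\pi)\ge\nu(K)\ln\frac1{\pi(K)}-\ln2\ge\frac s5-1 . \tag{11}$$

We now bound the same divergence from above. The function $G(w)-\frac12w^\top Hw$ is convex and $\nabla G(u)=0$, so
$$\tfrac12(z_0-u)^\top H(z_0-u)\le G(z_0)-G(u)\le\Delta .$$
The Gaussian $\pi$ has variance $\tau^2$ on the range of $\Pi$ and variance $\tau^2(1+\lambda\kappa)$ on its kernel. The formula for the divergence between Gaussians gives
$$\mathrm{KL}(\nu\|\pi)\le\frac b2\ln(1+\lambda\kappa)+\frac\Delta{(\lambda+\mu)\tau^2}\le\frac b2\ln(1+\lambda\kappa)+\frac{8\ln s}{\lambda s}. \tag{12}$$
Inequalities (11) and (12) contradict (4). So every pass ends with gap at most $\Delta/2$.

By induction, the output satisfies $G(z)-G(u)\le\xi^2/4$. Since $G$ is 2-smooth,
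$$\|\nabla G(z)\|^2\le4\big(G(z)-G(u)\big)\le\xi^2.\qquad\blacksquare$$
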